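# Sharper Error Bounds Can Ruin Local Modelling of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Roll, Nazin and Ljung choose the weights of a local linear estimate by a quadratic program (QP), which minimizes an upper bound on the worst-case mean square error (MSE). The obvious improvement is to work with the exact worst-case MSE. We show that this can fail for systems with one lagged output and at least six inputs, even in open loop. For binary noise we construct experiments in which the QP estimate converges and meets its bound, while every linear estimator that ignores the time order of the regressors and improves that bound by a fixed percentage diverges. The squared error of the exact min-max estimate exceeds its nominal MSE by a factor proportional to the sample size, the largest order possible. For Gaussian noise we construct one input sequence for which, along sample sizes of density one, the exact min-max estimate of $f(0,y)$ tends to $y$ for every stable system in the class. The QP estimate tends to the true value, although the ratio of the two nominal MSEs tends to one.

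## 1 Introduction: Guaranteed Bounds

A non-asymptotic local method delivers an error bound along with its estimate. In the approach of Roll, Nazin and Ljung [1], the bound comes from treating the Taylor remainder at each observation separately, and it is minimized by a QP. Two remarks in [1] point beyond its theorems. One is that the bound is not always the smallest possible, although experiments put it close. The other is that the method carries over to regressors formed from past inputs and outputs. Together they raise a question:

- How much of the slack in the QP bound can be removed when the regressors contain a past output?

For regressors independent of the noise, all of it can. With a lagged output and at least six inputs, we prove the following.

1. With binary noise, there are open-loop experiments in which no fixed percentage can be removed by a linear method that ignores the time order. The slack is a power of the sample size $N$, but using it makes the estimate diverge.
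2. With Gaussian noise, there is an input under which the slack vanishes asymptotically, and removing it still destroys consistency. At zero input and for most $N$, every stable system in the class is then identified as an integrator.

In both cases the QP estimate is consistent and satisfies its own bound up to a factor $1+o(1)$.

Section 2 gives the setting and earlier work, and Section 3 contains two lemmas. The lower bound is proved in Section 4 and the Gaussian example in Section 5. Section 6 extends a weaker form of the lower bound to Gaussian noise, and Section 7 concludes.

## 2 The QP Approach and the Exact Min-Max Approach

Consider the system

$$y_k=f(x_k)+e_k,\qquad x_k=(u_k,y_{k-1})\in\mathbf R^{q}\times\mathbf R,\qquad k=1,\dots,N. \tag{1}$$

The input is deterministic, and the $e_k$ are i.i.d. with mean zero and variance $\sigma^2>0$. The function $f$ belongs to the class $\mathcal F_L$ of functions whose gradient is $L$-Lipschitz in the Euclidean norm. We estimate $f(x_*)$ at $x_*=(0,\eta)$ by $\hat f=\sum_k\alpha_ky_k$, and write $\tilde x_k=x_k-x_*$.

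The worst-case bias and the *nominal MSE* of the weights are

$$b(\alpha)=\sup_{g\in\mathcal F_L}\Big|\sum_k\alpha_kg(x_k)-g(x_*)\Big|,\qquad J(\alpha)=b(\alpha)^2+\sigma^2\|\alpha\|^2 .$$

If the noise were independent of the regressors, $J$ would be the exact worst-case conditional MSE. It is finite precisely when

$$\sum_k\alpha_k=1,\qquad \sum_k\alpha_k\tilde x_k=0, \tag{2}$$

and then $b(\alpha)\le\bar b(\alpha):=\frac L2\sum_k|\alpha_k||\tilde x_k|^2$. Minimizing subject to (2), put

$$R=\min_\alpha J(\alpha),\qquad U=\min_\alpha\big(\bar b(\alpha)^2+\sigma^2\|\alpha\|^2\big).$$

Thus $R\le U$. When (2) is feasible, both minimizers are unique. They define the *exact min-max estimate* $\hat f^{EX}$ and the *QP estimate* $\hat f^{QP}$ of [1]. Whatever the dependence between weights and noise, the Cauchy–Schwarz inequality gives

$$(\hat f-f(x_*))^2\le J(\alpha)\Big(1+\sigma^{-2}\sum_{k=1}^N e_k^2\Big). \tag{3}$$

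The QP weights go back to Sacks and Ylvisaker [2], and their use in identification is developed in [3]. Exact min-max weights are covered by Donoho's theory [4]. Armstrong and Kolesár [5] compare estimators under the two smoothness models, and Imbens and Wager [6] compute exact weights numerically. These error analyses treat the regressors as fixed.

It is well known that such analyses need not survive dependence between regressors and past noise. Lai and Wei [7] give inconsistent least squares estimates under feedback, and [8, 9, 10] give lower bounds for linear and kernel regression with sequentially chosen regressors. In our examples no input reacts to the data, and the QP estimate pays no asymptotic price for the dependence.

The closest mechanism is Nickell's bias in dynamic panels with fixed effects [11]. Mikusheva and Sølvsten [12] find a related inconsistency for least squares with many regressors. Here the regressor dimension is fixed, and it is the demand for a smaller worst-case bias that forces the weights to eliminate many fixed effects.

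Below, $c$ and $C$ are positive constants that do not depend on $N$ and may change between occurrences.

## 3 Some Basic Properties of the Weights

The exact criterion can profit from extrapolating a pair of observations towards $x_*$.

**Lemma 3.1** *Let $\nu\ge0$, and let $(A_j,B_j)$ be disjoint pairs of regressors. Suppose that the points $P_j=(1+\nu)A_j-\nu B_j$ can be divided into $M$ groups, each with $x_*$ in its convex hull. Then*

$$R\le\frac{L^2}4\max_j\Big(|P_j-x_*|^2+\nu(1+\nu)|A_j-B_j|^2\Big)^2+\frac{2\sigma^2(1+\nu)^2}{M}.$$

*Proof:* Averaging the $M$ convex combinations gives $w_j\ge0$ with $\sum w_j=1$, $\sum w_jP_j=x_*$ and $\sum w_j^2\le1/M$. Put the weight $(1+\nu)w_j$ on $A_j$ and $-\nu w_j$ on $B_j$. For $g\in\mathcal F_L$, Taylor expansion at $A_j$ gives

$$|(1+\nu)g(A_j)-\nu g(B_j)-g(P_j)|\le\tfrac L2\nu(1+\nu)|A_j-B_j|^2 .$$

Expansion at $x_*$ gives $|\sum w_jg(P_j)-g(x_*)|\le\frac L2\sum w_j|P_j-x_*|^2$. These inequalities bound the bias, and $\|\alpha\|^2\le2(1+\nu)^2/M$. ∎

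To form the groups we use a simple fact. A finite set that meets every open orthant has the origin in its convex hull, since no linear functional is positive on all of it.

The QP weights belong to a family with a fixed number of parameters, as in Theorem 4.2 of [1]. A standard covering argument therefore limits their correlation with the noise; compare [13] for kernel estimates. Call the regressors *regular* if $|x_k|\le N$ for all $k$, and $|\nabla p|\le N\max_k|p(x_k)|$ for every affine function $p$.

**Lemma 3.2** *Let $Ee^{\lambda e_k}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. For large $N$, the following holds with probability at least $1-N^{-2}$. If the regressors are regular, then for every $x_*$ with $|x_*|\le N$ and $U\le1$,*

$$|\hat f^{QP}-f(x_*)|\le\sqrt U+C\sqrt{\log N}\,\|\alpha^{QP}\|.$$

*Proof:* Write $\alpha=\alpha^{QP}$. The bias term is at most $\sqrt U$. The optimality conditions give an affine function $p$ such that

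$$\alpha_k=\operatorname{sign}(p(x_k))\big(|p(x_k)|-\mu|\tilde x_k|^2\big)_+,\qquad \mu=L\bar b(\alpha)/(2\sigma^2). \tag{4}$$

Since $U\le1$, both $\mu$ and $|\alpha_k|$ are bounded. Hence $|p(x_k)|\le CN^2$, and regularity bounds the coefficients of $p$ by $CN^4$.

By (2), $\|\alpha\|\ge N^{-1/2}$. The vector $\alpha'=\sqrt{\log N}\,\alpha/\|\alpha\|$ therefore also has the form (4), with all parameters, including $x_*$, bounded by $N^C$. Rounding the parameters gives a deterministic family of at most $N^C$ functions $\psi$, one of which satisfies $\max_k|\psi(x_k)-\alpha'_k|\le N^{-2}$.

Since $x_k$ depends only on earlier noise, $\exp\big(\pm\sigma^{-1}\sum\psi(x_k)e_k-\frac12\sum\psi(x_k)^2\big)$ has mean at most one for each $\psi$. By a union bound, with probability at least $1-N^{-2}$ we have $\max|e_k|\le N$ and

$$\sigma^{-1}\Big|\sum\psi(x_k)e_k\Big|\le\tfrac12\sum\psi(x_k)^2+C\log N\qquad\text{for all }\psi .$$

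This gives $|\sum\alpha'_ke_k|\le C\log N$, as required. ∎

## 4 A Lower Bound

The ordered regressors in (1) reveal $y_1,\dots,y_{N-1}$, so linearity means little unless the choice of weights is restricted. Call a measurable rule for choosing the weights *order-blind* if permuting the regressors permutes the weights in the same way. Kernel and local polynomial estimates with a given bandwidth are order-blind. So are $\hat f^{QP}$ and $\hat f^{EX}$, by uniqueness. The rule may depend on $N$, $L$, $\sigma$ and $x_*$.

**Theorem 4.1** *Let $q\ge6$, $f\equiv0$, $y_0=e_0$ and $\eta=\sigma$, and let $e_k=\pm\sigma$ with equal probabilities. For each $N=3m$ there is a deterministic input, bounded uniformly in $N$, such that the following hold as $N\to\infty$.*

*(a) With probability tending to one, $cN^{-3/40}\le U\le CN^{-3/40}$, $R\le CN^{-1/10}$, and*

$$|\hat f^{QP}-f(x_*)|\le(1+o(1))\sqrt U .$$

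*(b) For each $\epsilon\in(0,1)$ there is a $c_\epsilon>0$ such that every sequence of order-blind rules satisfies*

$$P\big(J(\alpha)\le(1-\epsilon)U\ \text{ and }\ |\hat f-f(x_*)|\le c_\epsilon N^{9/20}\big)\to0 .$$

*(c) With probability tending to one, $cN\le(\hat f^{EX}-f(x_*))^2/R\le N+1$.*

*Proof:* Write the input as $(s,t)\in\mathbf R^{q-1}\times\mathbf R$, and set

$$a=m^{-1/40},\qquad d=\sqrt a,\qquad h=\frac1{a\sqrt m},\qquad \nu=\frac ah=m^{9/20}.$$

Choose $s_1,\dots,s_m$ on a grid, with all coordinates of modulus in $[a/2,a]$ and with sign patterns cycling through the orthants. This can be done with mutual distances at least $\delta=c\,a\,m^{-1/(q-1)}\le a/2$.

The input consists of $m$ blocks, where block $j$ is $(s_j,a)$, $(s_j,a+h)$, $(0,-d)$. Put $\xi_j=e_{3j-3}$, $\xi'_j=e_{3j-2}$ and $\xi''_j=e_{3j-1}$. The data of block $j$ are then as follows.

| Regressor | Output | Weight |
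|---|---|---|
| $A_j=(s_j,\ a,\ \xi_j)$ | $\xi'_j$ | $\alpha_j^A$ |
| $B_j=(s_j,\ a+h,\ \xi'_j)$ | $\xi''_j$ | $\alpha_j^B$ |
| $C_j=(0,\ -d,\ \xi''_j)$ | $e_{3j}$ | $\alpha_j^C$ |

*Part (a).* Call block $j$ good if $\xi_j=\xi'_j=\sigma$. With probability tending to one, each orthant contains $cm$ points $s_j$ from good blocks, and each of the points $(0,-d,\pm\sigma)$ occurs at least $cm$ times. We work on this event.

For good blocks, $P_j=(s_j,0,\sigma)$. Lemma 3.1 gives $R\le C(a^4+\nu^2/m)\le Ca^4$.

For the QP, combine the good $A_j$ by the averaged convex weights of that lemma, which have centre $(0,a,\sigma)$, and give them total weight $d/(a+d)$. Spread the remaining weight equally over the $C_j$ with $\xi''_j=\sigma$. Then (2) holds, $\bar b\le\frac L2(ad+qa^2)$ and $\|\alpha\|^2\le C/m$.

Conversely, the function $p(t)=t^2-(t-a)(t+d)$ is affine. Since $hd=o(a^2)$, it satisfies $|p(t)|\le t^2$ at $t=a$, $a+h$ and $-d$. All weights obeying (2) therefore have $\bar b\ge\frac L2p(0)=\frac L2ad$. Consequently

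$$\sqrt U=\tfrac L2ad\,(1+O(a/d)),\qquad \sigma^2\|\alpha^{QP}\|^2\le U-(\tfrac L2ad)^2=O(a/d)\,U. \tag{5}$$

An affine function bounded by one at the good $A_j$ and at $(0,-d,\pm\sigma)$ has gradient $O(1/a)$. The regressors are thus regular, and Lemma 3.2 completes (a).

*Part (b).* Suppose that $J(\alpha)\le(1-\epsilon)U$, so that $b:=b(\alpha)\le(1-\epsilon/2)\sqrt U$. We test the weights on three functions.

First, put a smooth bump of radius $\delta/2$ and height $\pm cL\delta^2$ at each $s_j$. For any signs, the sum is a function of $s$ that belongs to $\mathcal F_L$ and vanishes at $s=0$. Hence

$$\sum_j|\alpha_j^A+\alpha_j^B|\le Cb/\delta^2\le C(d/a)m^{2/5}=Cm^{33/80}=o(\nu). \tag{6}$$

Next, let $\phi(t)=(t-a)(t+d)/2$ on $[-d,d]$. Outside this interval, let $\phi'$ return to zero at unit rate and stay there. Then $\phi'$ is 1-Lipschitz, $|\phi'|\le2d$ and $|\phi|\le3d^2$.

The function $L\phi(t)\sin(\pi y/(2\sigma))$ belongs to $\mathcal F_{L(1+O(d))}$. It vanishes at all $A_j$ and $C_j$, and it equals $-Lad/2$ at $x_*$. By (5), for large $N$,

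$$\Big|\frac{Lh(a+h+d)}{2\sigma}\sum_j\alpha_j^B\xi'_j+\frac{Lad}2\Big|\le(1+O(d))\,b\le\Big(1-\frac\epsilon3\Big)\frac{Lad}2. \tag{7}$$

Thus $-\sum_j\alpha_j^B\xi'_j\ge\epsilon\sigma\nu/4$. But the coordinate $\xi'_j$ of $B_j$ is also the output observed at $A_j$. By (6), the observations at the $A_j$ contribute

$$\sum_j\alpha_j^A\xi'_j\ge\epsilon\sigma\nu/4-o(\nu) \tag{8}$$

to the estimate.

Finally, testing on $L\phi(t)$ gives $|\sum_j\alpha_j^B|\le C\nu$. By (2), $(a+d)\sum_j\alpha_j^C=a+h\sum_j\alpha_j^B$, so also $|\sum_j\alpha_j^C|\le C$.

It remains to show that the other observations do not cancel (8). Replace $\xi''_j$ by $\xi''_{\pi(j)}$, where $\pi$ is an independent uniform permutation. This preserves the law of the noise, and its only effect on the regressors is to permute the $C_j$. For an order-blind rule it leaves $J$, $U$, $\alpha^A$ and $\alpha^B$ unchanged, and the estimate becomes

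$$\sum_j\alpha_j^A\xi'_j+\sum_j\alpha_j^B\xi''_{\pi(j)}+\sum_j\alpha^C_{\pi(j)}e_{3j}. \tag{9}$$

For fixed $v,w\in\mathbf R^m$, the sum $\sum v_jw_{\pi(j)}$ has mean $m^{-1}\sum v_j\sum w_j$ and variance at most $\|v\|^2\|w\|^2/(m-1)$. The noise averages are $O_P(m^{-1/2})$, and $\sigma^2\|\alpha\|^2\le U$. On the event considered, the last two sums in (9) are therefore $O_P(\nu m^{-1/2}+\sqrt U)=o_P(1)$. Together with (8), this proves (b).

*Part (c).* The lower bound follows from (a) and (b), since $N^{9/10}/N^{-1/10}=N$. The upper bound is (3). ∎

**Remark.** The factor $1-\epsilon$ cannot be replaced by $1$, since the QP weights are order-blind and satisfy $J\le U$.

## 5 An Example

Theorem 4.1 concerns one system, and its gap between $R$ and $U$ is large. For the exact min-max estimate, neither feature is needed for failure. Call $f$ *stable* if there is a $\lambda\in[0,1)$ such that $|f(u,y)|\le\lambda|y|+C$ for all $y$ and all $|u|\le1$.

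**Theorem 5.1** *Let $q\ge6$ and $0<\beta<\frac{2(q-5)}{3(q-1)}$. There are a deterministic input sequence $u_k\to0$ and a set $\mathcal N$ of integers of density one, depending only on $q$ and $\beta$, with the following property. Let $L,\sigma,T>0$, let $f\in\mathcal F_L$ be stable, let $y_0$ be fixed, and let the noise be Gaussian. Then almost surely, as $N\to\infty$ in $\mathcal N$ and uniformly in $|\eta|\le T$:*

*(a) $cN^{-\beta}\le R\le U\le CN^{-\beta}$ and $U/R\to1$;*

*(b) $|\hat f^{QP}-f(0,\eta)|\le(1+o(1))\sqrt U$;*

*(c) $\hat f^{EX}\to\eta$. The same limit holds for any weights with $J(\alpha)\le(1+N^{-\vartheta})R$, where $\vartheta>2/(q-1)$ is fixed.*

### 5.1 The input

The input runs through stages $\ell=10,11,\dots$. The parameters of stage $\ell$ are

$$a=10^{-\ell},\qquad m=\lceil a^{-4/\beta}\rceil,\qquad \kappa=1/\ell,\qquad \gamma=1-2\kappa,\qquad \nu=\kappa/(2\gamma).$$

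Choose unit vectors $\omega_1,\dots,\omega_m\in\mathbf R^q$ at mutual distances at least $\delta=c\,m^{-1/(q-1)}\le1$. Let all their coordinates have modulus at least $1/(2\sqrt q)$, and let their sign patterns cycle through the orthants. The stage consists of the $m$ consecutive input pairs

$$a\omega_j,\quad(1+2\gamma)a\omega_j .$$

Let $\mathcal N$ consist of the times at which at least $m/\ell$ pairs of the current stage are complete. Stage lengths grow geometrically, so $\mathcal N$ has density one. During stage $\ell$, the numbers $m$, $a^4$ and $\ell$ have the orders $N$, $N^{-\beta}$ and $\log N$.

Write the regressors of the current stage as

$$A_j=x_*+a(\omega_j,v_j),\qquad B_j=x_*+a((1+2\gamma)\omega_j,v'_j).$$

The output observed at $A_j$ is then $\eta+av'_j$. If the last pair is incomplete, we include its $B_j$ with weight zero. Regressors from earlier stages are called *old*. Their inputs have norm at least $10a$ and mutual distances at least $a\delta$.

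### 5.2 Weights with nearly minimal bias

Put $b_0=\frac12-\kappa^2$, $W_j=\alpha_j^A+\alpha_j^B$ and $V_j=\alpha_j^B+\nu W_j$. Define

$$Z=\sum_j|V_j|+\sum_{j:\ W_j<0\text{ or }|v'_j|>\delta}|W_j|+\sum_{k\text{ old}}|\alpha_k| .$$

When $Z$ and $\kappa$ are small, nearly all the weight lies on outputs within $a\delta$ of $\eta$. The next lemma is deterministic.

**Lemma 5.2** *All weights satisfy $b(\alpha)\ge La^2b_0$. If $b(\alpha)\le La^2(b_0+\tau)$, then $Z\le64\tau/(\kappa\delta)^2+\delta^2$.*

*Proof:* By translation and scaling, take $x_*=0$ and $a=L=1$. We use the interpolation theorem of Wells [14]. Values and gradients prescribed on a finite set are those of a function in $\mathcal F_1$ if and only if $|D|\le Q$ for every two prescribed triples $(x,z,g)$ and $(x',z',g')$ of point, value and gradient, where

$$D=z-z'-\tfrac12(g+g')\cdot(x-x'),\qquad Q=\tfrac14|x-x'|^2-\tfrac14|g-g'|^2 .$$

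Let $\varepsilon=\kappa\delta^2/32$. Take $r_j,\zeta_j\in[-\varepsilon,\varepsilon]$ and $\theta_j\in[0,\varepsilon]$ such that

$$\zeta_j\ge-\tfrac14\min(v_j^2,v_j'^2),\qquad 8\theta_j\le(v_j-v'_j)^2. \tag{10}$$

With $p_j=r_j+\theta_j$ and $z_j=-\kappa p_j+p_j^2/4+\zeta_j$, prescribe the following data.

| Point | Value | Gradient |
|---|---|---|
| $0$ | $b_0$ | $0$ |
| $A_j$ | $z_j$ | $(-(\gamma+p_j)\omega_j,\ 0)$ |
| $B_j$ | $z_j-2\gamma r_j$ | $((\gamma-p_j)\omega_j,\ 0)$ |
| old | any number in $[-\varepsilon,\varepsilon]$ | $0$ |

We verify Wells' condition, noting that $b_0=(1+2\gamma-\gamma^2)/4$ and that all gradients have norm at most $1-\kappa$.

*The origin and one pair.* For $(0,A_j)$, substitution gives

$$Q-D=v_j^2/4+\zeta_j,\qquad Q+D\ge\kappa/2-\varepsilon .$$

For $(0,B_j)$ it gives

$$Q-D=v_j'^2/4+\zeta_j+2\gamma\theta_j,\qquad Q+D\ge1 .$$

For $(A_j,B_j)$ it gives $Q=(v_j-v'_j)^2/4$ and $|D|=2\gamma\theta_j$. All three conditions follow from (10).

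*Different pairs.* Let $\Delta=|\omega_i-\omega_j|$, and first set all $r,\zeta,\theta$ to zero. For $(A_i,A_j)$ and $(B_i,B_j)$, we have $D=0$ and $Q\ge(1-\gamma^2)\Delta^2/4$. For $(A_i,B_j)$, we have $|D|=\gamma(1+\gamma)\Delta^2/2$ and $Q\ge(1+\gamma)^2\Delta^2/4$. In each case

$$Q-|D|\ge(1-\gamma^2)\Delta^2/4\ge\tfrac34\kappa\delta^2=24\varepsilon .$$

Restoring the parameters changes each value by at most $4\varepsilon$ and each gradient by at most $2\varepsilon$. The gradients have no output component, and the inputs are at distance at most 6. Thus $D$ changes by at most $20\varepsilon$ and $Q$ by at most $4\varepsilon$.

*Old points.* For two old points, $|D|\le2\varepsilon\le\delta^2/4\le Q$. For an old point and any of the remaining points, the inputs are at a distance $\Delta\ge7$, and $|D|\le1+\Delta/2\le(\Delta^2-1)/4\le Q$.

An interpolant $G\in\mathcal F_1$ therefore exists, and $b(\alpha)\ge b_0-\sum\alpha_kG(x_k)$. Setting all free parameters to zero proves the first claim.

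In general, pair $j$ contributes

$$2\gamma r_jV_j+W_j(\kappa\theta_j-\zeta_j-p_j^2/4)$$

to $-\sum\alpha_kG(x_k)$. Give each old point the value $-\varepsilon\operatorname{sign}\alpha_k$, and let $r_j=\varepsilon\operatorname{sign}V_j$. Choose $(\theta_j,\zeta_j)$ as follows.

- If $W_j<0$, take $(0,\varepsilon)$.
- If $W_j\ge0$ and $|v'_j|\le\delta$, take $(0,0)$.
- If $W_j\ge0$ and $|v'_j|>\delta$, take $(\varepsilon,0)$ when $|v_j-v'_j|\ge\delta/2$. Otherwise $|v_j|\ge\delta/2$, and we take $(0,-\varepsilon)$.

These choices satisfy (10) and give $\tau\ge\kappa\varepsilon Z-\varepsilon^2\sum_j(W_j)_+$. By (2), $\sum_j(W_j)_+\le1+Z$. Since $\varepsilon\le\kappa/2$, we get $Z\le2(\tau+\varepsilon^2)/(\kappa\varepsilon)$, which proves the lemma. ∎

### 5.3 Proof of Theorem 5.1

Stability and Gaussian tails give, almost surely,

$$H:=T+\max_{k\le N+1}|y_k|=O(\sqrt{\log N}). \tag{11}$$

Define $\rho>0$ by $\rho^4=1/(ma^6)$, so that $\rho^2$ has the order $N^{-1/2+3\beta/4}$. Call pair $j$ good if $\rho/2\le|v_j|\le\rho$ and $|v'_j|\le\rho$. Its type is the sign pattern of $(\omega_j,v_j)$.

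*Counting good pairs.* We claim that almost surely, for all large $\ell$ and all $|\eta|\le T$, the first $\lceil m/\ell\rceil$ pairs contain $M$ good pairs of each type, where

$$M\ge c\,m(a\rho)^2/\ell^2=c/(\ell^2a^4\rho^2). \tag{12}$$

Fix a type, and fix a point $\eta'$ of a grid of mesh at most $a\rho/8$ in $[-T,T]$. Divide the pairs into consecutive groups of $2\ell$. In the second half of each group select a pair with the required input signs, and let $k$ be its first time index. Call the group a success if

$$\pm(y_{k-1}-\eta')\in[\tfrac58a\rho,\tfrac78a\rho]\quad\text{and}\quad|y_k-\eta'|\le\tfrac12a\rho, \tag{13}$$

with the sign prescribed by the type. The selected pair is then good for every $\eta$ within $a\rho/8$ of $\eta'$. Also call the group a success if the output preceding it exceeds $\ell$ in modulus. By (11), this alternative eventually never occurs.

If that output is at most $\ell$ in modulus, stability bounds the conditional mean of $|y_{k-2}|$ by $\lambda^{2\ell-1}\ell+C\le C$. Hence $|y_{k-2}|\le C$ with conditional probability at least $1/2$. The Gaussian density is bounded below on compact sets, so (13) has conditional probability at least $c(a\rho)^2$.

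The number of successes therefore stochastically dominates a binomial variable with $\lfloor m/(2\ell^2)\rfloor$ trials and success probability $c(a\rho)^2$. Its mean grows exponentially in $\ell$. Chernoff's inequality, a union bound over the types and the $O(1/(a\rho))$ grid points, and the Borel–Cantelli lemma prove (12).

*Parts (a) and (b).* The good $A_j$ form $M$ groups with $x_*$ in their convex hulls. Averaging over these groups gives

$$U\le\tfrac14L^2a^4(1+\rho^2)^2+\sigma^2/M=\tfrac14L^2a^4\big(1+O(\ell^2\rho^2)\big).$$

Lemma 5.2 gives $R\ge L^2a^4b_0^2$, and (a) follows.

Since $|\tilde x_k|\ge a$ for all $k$, we have $\bar b(\alpha^{QP})\ge La^2/2$, and hence $\|\alpha^{QP}\|^2\le C\ell^2\rho^2U$. Every orthant about $x_*$ contains a good $A_j$ whose coordinates differ from those of $x_*$ by at least $a\rho/2\ge1/N$. Together with (11), this shows that the regressors are regular. Lemma 3.2 and the Borel–Cantelli lemma give (b).

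*Part (c).* For a good pair,

$$P_j-x_*=a\big((1-\kappa)\omega_j,\ (1+\nu)v_j-\nu v'_j\big).$$

Since $\nu\le1/16$, this vector has the sign pattern of $(\omega_j,v_j)$. Moreover,

$$\tfrac12(1-\kappa)^2+\tfrac12\nu(1+\nu)(2\gamma)^2=b_0 .$$

Lemma 3.1 and (12) now give $\sqrt R\le La^2(b_0+C\ell^2\rho^2)$. For the weights in (c), Lemma 5.2 thus applies with $\tau=C(\ell^2\rho^2+N^{-\vartheta})$, and

$$Z\le C\ell^4N^{2/(q-1)}\big(N^{-1/2+3\beta/4}+N^{-\vartheta}\big)+\delta^2\le N^{-c}$$

by the assumptions on $\beta$ and $\vartheta$.

In $\hat f-\eta=\sum\alpha_k(y_k-\eta)$, pair $j$ contributes $W_jav'_j$ plus a term of modulus at most $2H|\alpha_j^B|$. We have $\sum|W_j|\le1+2Z\le3$ and $\sum|\alpha_j^B|\le Z+3\kappa$. Separating the pairs with $|v'_j|\le\delta$ from the other pairs and the old points yields

$$|\hat f-\eta|\le3a\delta+3HZ+6H\kappa .$$

The right-hand side tends to zero by (11). ∎

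## 6 Extensions: The Lower Bound for Gaussian Noise

The sharp threshold in Theorem 4.1 uses the fact that $\eta$ is the largest possible noise value. With two more inputs and a logarithmic factor, divergence also occurs for Gaussian noise.

**Theorem 6.1** *Let $q\ge8$, $f\equiv0$, $y_0=e_0$ and $\eta\ne0$, and let the noise be Gaussian. For $N=3m$ there are uniformly bounded deterministic inputs such that, with probability tending to one,*

$$cN^{-1/20}\le U\le CN^{-1/20},\qquad R\le CN^{-1/15},\qquad|\hat f^{QP}|\le(1+o(1))\sqrt U .$$

*Moreover, there is a $c_0>0$ such that every sequence of order-blind rules satisfies*

$$P\big(J(\alpha)\le c_0U/\log N\ \text{ and }\ |\hat f|\le c_0N^{3/10}\big)\to0 .$$

*In particular, $\hat f^{EX}$ diverges in probability.*

*Proof:* Use the input of Section 4 with $a=m^{-1/60}$, $d=\sqrt a$ and $h=m^{-1/3}/a$, so that $\nu=a/h=m^{3/10}$. Call block $j$ good if $2a\le|\xi_j-\eta|\le3a$ and $|\xi_j-\xi'_j|\le h$. Then $P_j-x_*$ lies in the hyperplane $t=0$, has norm $O(a)$, and has the signs of $(s_j,\xi_j-\eta)$.

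With probability tending to one, there are $cmah=cm^{2/3}$ good blocks of each sign pattern. Lemma 3.1 then gives $R\le C(a^4+\nu^2m^{-2/3})\le Ca^4$.

With probability tending to one, there are also $cma$ points $C_j$ within distance $a$ on each side of $(0,-d,\eta)$. Average the good $A_j$ to the centre $(0,a,\eta)$ and these $C_j$ to the centre $(0,-d,\eta)$, with the same total weights as before. This gives $\bar b\le\frac L2ad+Ca^2$ and $\|\alpha\|^2\le Cm^{-2/3}$. Relation (5), regularity and the bound on $\hat f^{QP}$ follow as in Section 4.

With probability tending to one, all $|e_k|$ are at most $H=2\sigma\sqrt{\log N}$. Replace the sine in the test function by $\chi(y/H)$, where $\chi$ is smooth, compactly supported and equal to the identity on $[-1,1]$. If $J\le c_0U/\log N$, then (7) becomes

$$\Big|h(a+h+d)\sum_j\alpha_j^B\xi'_j+ad\eta\Big|\le CHb\le C\sqrt{c_0}\,ad .$$

For small $c_0$ this gives $|\sum_j\alpha_j^B\xi'_j|\ge|\eta|\nu/3$. The bump functions give

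$$H\sum_j|\alpha_j^A+\alpha_j^B|\le CHb/\delta^2\le Cm^{1/120+2/7}=o(\nu).$$

Hence $|\sum_j\alpha_j^A\xi'_j|\ge|\eta|\nu/4$. The bounds on $\sum\alpha_j^B$ and $\sum\alpha_j^C$, and the permutation argument for (9), are unchanged. ∎

## 7 Conclusions

For systems with a lagged output and sufficiently many inputs, the conservatism of the QP bound protects the estimate:

- With six inputs and binary noise, there are experiments in which order-blind linear methods cannot improve the bound by any fixed percentage without diverging.
- With eight inputs and Gaussian noise, the same holds for improvements by a sufficiently large multiple of $\log N$.
- Agreement of the nominal MSEs does not imply agreement of the estimates. In Theorem 5.1 the ratio $U/R$ tends to one, yet the limit of the exact min-max estimate does not depend on the system.

The inputs are specially constructed, and the constants have not been optimized. We make no claim about stationary inputs with a positive density near the point of interest. The smallest number of inputs that allows these failures remains open.
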